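\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\OO}{\mathbf{O}}
\newcommand{\src}{\operatorname{src}}
\newcommand{\tgt}{\operatorname{tgt}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\probbox}[3]{\par\medskip\noindent
  \fbox{\parbox{0.96\columnwidth}{\textbf{#1}\\[2pt]
  \emph{Input:} #2\\ \emph{Output:} #3}}\par\medskip}

\title{A short proof that sensor selection for itinerary validation
is NP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent announces the routes it may take, and an observer must pick sensors
that will reveal whether it kept its word. How hard is it to pick as few as
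possible? Rahmani, Shell, and O'Kane proved that the decision version of this
problem is NP-complete. Their reduction from set cover leads the agent on a
tour of rooms, with auxiliary sensors to enforce the order of the tour. This
paper gives a shorter, self-contained proof of the same theorem. If the world
has one vertex and the agent promises not to move, then a set of sensors
suffices exactly when it notices every edge, so set cover is already a special
case of the problem. Membership in NP takes one graph search. Because the
reduction preserves the feasible solutions, the standard approximation and
parameterized lower bounds for set cover carry over. A separate short argument
shows that the problem stays NP-complete in a straight corridor with occupancy
sensors and one beam sensor, where a sensor may serve several places.
\end{abstract}

\section{Introduction}

A robot under test, a visitor in a secure building, and a migrating bird may
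each be expected to move in a particular way. To check that expectation from
sparse sensor data, one must first decide which sensors to install. Rahmani,
Shell, and O'Kane~\cite{RSO} formulated this decision as \emph{minimal sensor
selection to validate an itinerary} (MSSVI). The environment is a labeled
graph, the itinerary is a regular language of walks, and the selected sensors
must distinguish every walk that conforms from every walk that does not. Their
main theorem states that the decision version is \NP-complete.

Their hardness proof turns a set cover instance with $n$ elements into a
corridor with $n$ side rooms. The itinerary is a tour of $3n+1$ edges that
visits each room in turn, and $n+1$ additional beam sensors keep track of the
agent's progress. One must then argue that every beam is needed, that every
room needs a sensor, and that these sensors together exclude all other walks,
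including those that skip rooms or double back.

Is the tour necessary? It is not, because the elements to be covered can be
made into moves that the agent \emph{must not} make. The agent then promises
to do nothing, and validation amounts to noticing that it did something. The
corridor, the rooms, and the auxiliary sensors disappear, and with them all
reasoning about the order of events. What remains is an instance with one
vertex and a two-state automaton, whose certifying selections are exactly the
set covers.

Section~\ref{sec:defn} recalls the problem. Sections~\ref{sec:pairs}
and~\ref{sec:hardness} contain the whole proof of \NP-completeness, which
relies on no outside result except the \NP-hardness of set cover.
Section~\ref{sec:corridor}, which that proof does not need, shows that
hardness persists in an ordinary floor plan with an agent that moves.

\section{Related Work}

The closest work is~\cite{RSO}, which builds on the story validation problem
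of Yu and LaValle~\cite{YL}. The model and the theorem are from~\cite{RSO}, as
is the idea of reducing from set cover with one sensor per set. We know of no
other published hardness proof for MSSVI. Phatak and Shell~\cite{PS}
generalize the problem to several itineraries with privacy constraints, and
prove that version \textsf{PSPACE}-complete. They omit a direct proof of its
\NP-hardness as straightforward. Their \textsf{PSPACE} reduction forces a
sensor on by requiring a walk to be distinguished from its extension by one
edge, and the same elementary observation underlies Theorem~\ref{thm:hard}
below.

Sensor selection has a longer history in discrete event systems. Yoo and
Lafortune~\cite{YooL} proved \NP-completeness for properties such as
diagnosability, and Rohloff, Khuller, and Kortsarz~\cite{RKK} studied
approximability for supervisory control. Covering formulations are also
standard in placing sensors to find faults (e.g.,~\cite{Sela}).

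The contribution here is the simpler reduction. Our test for membership in
\NP{} uses a known idea, the product construction for intersecting
automata~\cite{RS}. It appears in~\cite{RSO} as a fixed point computation on
pairs of states, and in~\cite{PS} as an intersection test for two
nondeterministic automata. We prove it directly, in one lemma.

\section{Definitions and Problem Statement}\label{sec:defn}

The definitions are those of~\cite{RSO}. All sets in an instance are finite
and are listed explicitly.

\subsection{Modeling the environment}

\begin{definition}[World graph]
A \emph{world graph} $\G$ consists of
\begin{itemize}
\item a directed multigraph with vertices $V$, edges $E$, endpoint maps
$\src,\tgt\colon E\to V$, and a start vertex $v_0$;
\item a nonempty set $S$ of sensors, with pairwise disjoint event sets $Y_s$
for $s\in S$; and
\item a label $\lambda(e)\subseteq\bigcup_{s\in S}Y_s$ for each edge $e$.
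\end{itemize}
\end{definition}

The label lists the events triggered by crossing the edge. A \emph{walk} is a
word $e_1\cdots e_\ell\in E^*$ in which the first edge leaves $v_0$ and each
later edge leaves the target of its predecessor. As in~\cite{RSO}, the empty
word $\epsilon$ is a walk, and nothing in the definition excludes loops.

\subsection{Itinerary validation}

An \emph{itinerary} is a deterministic finite automaton (DFA)
$\I=(Q,E,\delta,q_0,F)$ over the alphabet $E$. Its language $L(\I)$ describes
what the agent claims it will do.

Suppose that the sensors in $M\subseteq S$ are selected, and let
$Y_M=\bigcup_{s\in M}Y_s$. An edge $e$ is \emph{silent} if
$\lambda(e)\cap Y_M=\varnothing$, and in that case we put
$\beta_M(e)=\epsilon$. Otherwise $\beta_M(e)$ is the single letter
$\lambda(e)\cap Y_M$. The \emph{observation} of a word is
\[
\beta_M(e_1\cdots e_\ell)=\beta_M(e_1)\cdots\beta_M(e_\ell),
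\qquad \beta_M(\epsilon)=\epsilon .
\]

\begin{definition}[Certifying selection]
A set $M\subseteq S$ \emph{certifies} $\I$ on $\G$ if
$\beta_M(r)\neq\beta_M(t)$ for all walks $r\in L(\I)$ and $t\notin L(\I)$.
\end{definition}

MSSVI asks for a smallest certifying selection, or a report that none exists.
Its decision version is the following.

\probbox{Decision Problem: MSSVI-DEC}
{A world graph $\G$, an itinerary $\I$, and an integer $k$.}
{Yes if some set of at most $k$ sensors certifies $\I$ on $\G$, and No
otherwise.}

\section{The pair graph}\label{sec:pairs}

To test a selection, we follow two walks side by side.

A \emph{configuration} is a pair $x=(v,q)\in V\times Q$, and it is
\emph{accepting} if $q\in F$. Let $x_0=(v_0,q_0)$. Put $x\cdot\epsilon=x$, and
put $x\cdot e=(\tgt(e),\delta(q,e))$ if $\src(e)=v$, leaving $x\cdot e$
undefined for other edges. Extend this to words one letter at a time. Then
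$x_0\cdot r$ is defined exactly when $r$ is a walk, and in that case it is
accepting exactly when $r\in L(\I)$.

\begin{definition}[Pair graph]
The vertices of the directed graph $H_M$ are the ordered pairs of
configurations. It has an arc
\[
(x,y)\xrightarrow{\;(a,b)\;}(x\cdot a,\;y\cdot b)
\]
whenever $a,b\in E\cup\{\epsilon\}$ satisfy $\beta_M(a)=\beta_M(b)$ and both
$x\cdot a$ and $y\cdot b$ are defined.
\end{definition}

\begin{lemma}\label{lem:pairs}
$M$ fails to certify $\I$ on $\G$ if and only if some pair $(x,y)$, with $x$
accepting and $y$ not accepting, is reachable from $(x_0,x_0)$ in $H_M$.
\end{lemma}

\begin{proof}
If arcs labeled $(a_1,b_1),\dots,(a_\ell,b_\ell)$ lead to such a pair, then
$a_1\cdots a_\ell$ is a walk in $L(\I)$, $b_1\cdots b_\ell$ is a walk outside
$L(\I)$, and their observations agree.

Conversely, let $r\in L(\I)$ and $t\notin L(\I)$ be walks with the same
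observation. Write $r$ above $t$ so that, for every $i$, their $i$th
non-silent edges share a column, and so that each silent edge has a column of
its own, opposite $\epsilon$. The two entries of each column have the same
observation. The columns therefore label a sequence of arcs from $(x_0,x_0)$
to $(x_0\cdot r,\,x_0\cdot t)$, which is a pair of the required kind.
\end{proof}

\section{Hardness of MSSVI}\label{sec:hardness}

\begin{lemma}\label{lem:np}
MSSVI-DEC is in \NP.
\end{lemma}

\begin{proof}
Guess $M$, check that $|M|\le k$, and apply Lemma~\ref{lem:pairs} by a search
of $H_M$. This takes polynomial time, since $H_M$ has $|V|^2|Q|^2$ vertices
and at most $(|E|+1)^2$ arcs leave each one.
\end{proof}

For the lower bound we start from the following problem, which Karp proved
\NP-complete~\cite{Karp}.

\probbox{Decision Problem: Set cover}
{A nonempty finite set $U$, a family $\OO$ of subsets whose union is $U$, and
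an integer $k$.}
{Yes if at most $k$ members of $\OO$ suffice to cover $U$, and No otherwise.}

\begin{theorem}\label{thm:hard}
MSSVI-DEC is \NP-hard, even when the world graph has one vertex and the
itinerary has two states.
\end{theorem}

\begin{proof}
Given $(U,\OO,k)$, keep the bound $k$ and build the following instance in
polynomial time.
\begin{itemize}
\item[--] The world has one vertex, and each $u\in U$ is a loop at it.
\item[--] Each $O\in\OO$ is a sensor with one event $y_O$, and
$\lambda(u)=\{y_O\mid u\in O\}$.
\item[--] The itinerary accepts only $\epsilon$: its initial state is
accepting, and every transition leads to a second, rejecting state.
\end{itemize}
Every word over $U$ is a walk, and the only conforming walk has the empty
observation. So for each $M\subseteq\OO$,
\begin{align*}
M\text{ certifies }\I
&\iff \beta_M(t)\ne\epsilon\text{ for all nonempty }t\in U^*\\
&\iff \text{no loop }u\in U\text{ is silent}\\
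&\iff M\text{ covers }U. \qedhere
\end{align*}
\end{proof}

Lemma~\ref{lem:np} and Theorem~\ref{thm:hard} together give the main theorem
of~\cite{RSO}, and with it the hardness of the optimization problem.

\begin{theorem}\label{thm:main}
MSSVI-DEC is \NP-complete.
\end{theorem}

\begin{corollary}
MSSVI is \NP-hard.
\end{corollary}

The reduction adds no sensors, so it also bears on two directions
that~\cite{RSO} leaves for future work: approximation and fixed-parameter
tractability.

\begin{corollary}
For each fixed $\alpha\in(0,1)$, it is \NP-hard to approximate MSSVI on
feasible instances within a factor of $(1-\alpha)\ln|E|$. Moreover, MSSVI-DEC
is $\mathsf{W}[2]$-hard with parameter $k$. Both statements hold for one-vertex
worlds and two-state itineraries.
\end{corollary}

\begin{proof}
Minimum set cover is \NP-hard to approximate within
$(1-\alpha)\ln|U|$~\cite{DS}, and set cover is $\mathsf{W}[2]$-hard with
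parameter $k$~\cite[Ch.~13]{Cygan}. The reduction above has $E=U$ and changes
neither $k$ nor the set of feasible solutions.
\end{proof}

\section{Case study: A straight corridor}\label{sec:corridor}

The hard instances of~\cite{RSO} can be drawn as floor plans with physical
sensors. Theorem~\ref{thm:main} does not assert this, but a short argument
recovers it, without loops, side rooms, or an empty itinerary walk.

We use the two kinds of sensor from~\cite{RSO}, where one sensor may serve
several places. A \emph{door} is a pair of opposite edges. A \emph{beam
sensor} $b$ produces the event $b$ whenever a door that it guards is crossed,
in either direction. An \emph{occupancy sensor} $o$ produces $o^+$ on entry to
a region (vertex) that it watches, and $o^-$ on exit.

\begin{proposition}
MSSVI-DEC remains \NP-complete when the world is a path of regions joined by
doors, the sensors are occupancy sensors and one beam sensor, and the
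itinerary consists of the direct walk from one end to the other.
\end{proposition}

\begin{proof}
Membership is Lemma~\ref{lem:np}. Given a set cover instance with
$U=\{u_1,\dots,u_n\}$, take regions $v_0,\dots,v_{2n}$. For $1\le j\le 2n$,
door $j$ consists of an edge $f_j$ from $v_{j-1}$ to $v_j$ and its reverse
$g_j$. Each $O\in\OO$ is an occupancy sensor watching the regions $v_{2i}$
with $u_i\in O$. One beam sensor $b$ guards all odd-numbered doors. The
itinerary is $\{f_1\cdots f_{2n}\}$, which has a DFA with $2n+2$ states, and
the bound is $k+1$. It suffices to show that $M$ certifies if and only if
$b\in M$ and $M\setminus\{b\}$ covers $U$.

($\Rightarrow$) Every door triggers some sensor in $M$. Indeed, if door $j$
did not, inserting $g_jf_j$ after $f_j$ would produce a deviation with the
same observation. Door~$1$ triggers only $b$, and door $2i$ triggers only the
sets that contain $u_i$.

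($\Leftarrow$) No edge is silent. Each region has at most one odd door and at
most one even door, and only the odd one reports $b$. Starting from $v_0$,
each observed letter therefore identifies the next edge, so distinct walks
have distinct observations.
\end{proof}

\section{Conclusion}

Selecting sensors to validate an itinerary contains set cover as the special
case of an agent that promises to stay still. That observation and one graph
search prove the \NP-completeness theorem of Rahmani, Shell, and O'Kane. They
also show that bounding the number of vertices and of automaton states does
not make the problem tractable unless $\mathsf{P}=\NP$. Both reductions here
rely on sensors that serve many edges, so a natural next step is to study how
the complexity depends on the number of edges that one sensor can observe.

\end{document}
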